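\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[High moments of traces of products of unitaries]{High moments of traces of products of unitaries,\\ spherical diagrams and tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\re}{Re}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\d{\,{\rm d}}
\def\cU{{\mathcal U}}
\def\cF{{\mathcal F}}
\def\cT{{\mathcal T}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\T{{\mathbb T}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

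\begin{document}

\begin{abstract}
Let $W$ be a fixed nontrivial word $w$ evaluated at independent Haar unitaries in $\cU(N)$. For fixed $k$, the moment $\int|\Tr W|^{2k}$ is known to be asymptotically Gaussian. We prove that this remains true for all $k=o(N^2)$. If $w$ is not a proper power and $k\leq cN^2$, with $c=c(w)>0$ small, the moment is $k!\,(\Phi_w(k/N^2)+o(1))$. The power series $\Phi_w$ is given by a count of the subgroups $\Z^2$ of the one-relator group defined by $w$, and it equals $1$ exactly when there are none.

The joint moments of several words are Gaussian up to order $o(N^2)$ if the words are the relators of a diagrammatically reducible presentation. For arbitrary nontrivial words, distinct up to conjugation and inversion, they are either Gaussian up to order $o(N^2)$ or cease to be so at order $N^{2-4/n}$ for an integer $n\geq3$. Every $n$ occurs.
\end{abstract}

\maketitle

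\section{Introduction}

Let $\Gamma=\langle a_1,\ldots,a_M\mid w_1,\ldots,w_p\rangle$, where the $w_i$ are nontrivial cyclically reduced words. Write $W_i$ for the value of $w_i$ at a point of $\cU(N)^M$, and $\tr=\frac1N\Tr$. The group $\Gamma$ has Connes's embedding property when, for each word $w_0\neq1$ in $\Gamma$, each $\delta>0$ and each $\varepsilon<1$, the system
\begin{equation}\label{system}
|\tr W_0|<\delta,\qquad |\tr W_1|>\varepsilon,\quad\ldots,\quad|\tr W_p|>\varepsilon
\end{equation}
has a solution for some $N$. This led R\u adulescu \cite{Ra} to the joint moments of the traces under Haar measure. Suppose that the $w_i$ are distinct up to conjugation and inversion, and that $w_i$ is fixed by $j_i$ cyclic rotations. By \cite{Ra}, and independently by Mingo, \'Sniady and Speicher \cite{MSS}, for fixed $k_1,\ldots,k_p$,
\begin{equation}\label{gauss}
\int_{\cU(N)^M}|\Tr W_1|^{2k_1}\cdots|\Tr W_p|^{2k_p}\d U=(1+o(1))\prod_{i=1}^pk_i!\,j_i^{k_i}.
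\end{equation}
The right side does not see the group $\Gamma$. However, the moments that control \eqref{system} have order $N^2$. We therefore ask how far \eqref{gauss} survives when the $k_i$ grow with $N$, and which feature of the presentation makes it fail.

For a single letter, the moment counts the permutations of $k$ points with no increasing subsequence longer than $N$ \cite{Rai}. Thus \eqref{gauss} holds up to about $N^2/4$, the Gross--Witten transition \cite{GW}. For general words, Magee and Puder \cite{MP} describe the $1/N$ expansion of each fixed moment by surfaces. P\u aunescu and R\u adulescu \cite{PR} show that a nonzero leading cumulant forces a relation among conjugates of the words. In unbounded degree there are upper bounds for Fourier coefficients of word measures \cite{AGKL}, and expansions of exponential moments at small coupling \cite{CGM,GN,BdA}. The leading term of these expansions is given by a recursion or a signed sum over maps. Without evaluating it one obtains \eqref{gauss} only for $k_i=o(N^{2/3})$, and for the words $a,b,(ab)^{-1}$ this range is sharp.

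We evaluate the leading term for diagrammatically reducible presentations, and the next term as well for one relator. The results are as follows.
\begin{enumerate}
\item If the presentation is diagrammatically reducible, then \eqref{gauss} holds for $k_i=o(N^2)$ (Theorem \ref{DRmoments}). For small $\varepsilon$, the solutions of \eqref{system} then have Haar measure $\exp(-p\varepsilon^2N^2+o(N^2))$ (Corollary \ref{measure}).
\item For any single nontrivial word, \eqref{gauss} holds for $k=o(N^2)$. If the word is not a proper power, we compute the correction for $k\leq cN^2$, with $c$ small. It is trivial if and only if $\Gamma$ contains no $\Z^2$ (Theorem \ref{oneword}).
\item If \eqref{gauss} fails before the order $N^2$, it first fails at the order $N^{2-4/n}$ for an integer $n\geq3$ (Theorem \ref{general}).
\end{enumerate}
The constants depend on the words, and we make no claim about \eqref{system} for $\varepsilon$ near $1$.

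The idea is to lift the surfaces of the Weingarten expansion to coverings of the presentation complex. Spheres lift to the universal covering, where, in the reducible case, the relators become independent Haar unitaries. Tori lift to coverings with abelian fundamental group, whose structure we determine in Section 3.

Throughout, $X$ is the presentation complex, $\widetilde X$ is its universal covering, and ``cell'' means $2$-cell.

\section{Computation of $\kappa(\Tr W_1,\ldots,\Tr W_n)$ on a covering}

Expansions of cumulants in terms of surfaces are known \cite{MP,BdA,PR}. We derive the version that is compatible with coverings. In genus zero, this compatibility is the mechanism behind the Eguchi--Kawai reduction \cite{EK}.

Put independent Haar unitaries on the edges of an oriented graph. The \emph{holonomy} of a closed path $\gamma$ is the product of the matrices along it, with inverses for edges crossed backwards. We write $\Tr\gamma$ for its trace.

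A sequence of transpositions $(s_1t_1),\ldots,(s_lt_l)$ of an ordered set, with $s_r<t_r$, is \emph{monotone} if $t_1\leq\cdots\leq t_l$. For $N\geq d$, the Weingarten function of $\rho\in S_d$ is the sum of $(-1)^lN^{-d-l}$ over all monotone sequences with product $\rho$ \cite{MN}. We shall use the following observation twice.
\begin{itemize}
\item[$(*)$] Monotone sequences on the blocks of a partition can be interleaved into a monotone sequence in exactly one way.
\end{itemize}

Let $\gamma_1,\ldots,\gamma_n$ be closed paths of positive length. Let $A_e^+$ and $A_e^-$ be the sets of positions at which they cross the edge $e$ forwards and backwards, ordered lexicographically.

\begin{defn}
A \emph{gluing} $\theta$ consists, for each edge $e$, of a bijection $\sigma_e:A_e^+\to A_e^-$ and a monotone sequence $\tau_1,\ldots,\tau_l$ on $A_e^+$. We put $\sigma'_e=\sigma_e\tau_1\cdots\tau_l$, and we let $|\theta|$ be the total number of transpositions.
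\end{defn}

Expand the traces in matrix entries and apply the Weingarten formula \cite{CS}, matching row indices by $\sigma_e$ and column indices by $\sigma'_e$. The integral of $\prod_r\Tr\gamma_r$ becomes $\sum_\theta(-1)^{|\theta|}N^{\sharp\theta-d-|\theta|}$. Here $d=\sum_e|A_e^+|$, and $\sharp\theta$ is the number of free indices.

We associate a closed oriented surface $\Sigma_\theta$ to $\theta$. Take a polygon for each $\gamma_r$. For each $e$, take the $|A_e^+|$-sheeted cover $R_e$ of a square with simple branch points of monodromies $\tau_1,\ldots,\tau_l$. Index the lifts of the top side by $A_e^+$ and those of the bottom side by $A_e^-$, so that the lifts of the left and right sides join them according to $\sigma_e$ and $\sigma'_e$. Glue the top and bottom sides to the corresponding sides of the polygons, and cap the $\sharp\theta$ remaining boundary circles. Then $\chi(\Sigma_\theta)=n+(d-|\theta|)-2d+\sharp\theta$.

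By $(*)$, a gluing is the same as a partition of the paths together with a connected gluing of each block. Hence the joint cumulant is, for large $N$,
\begin{equation}\label{genus}
\kappa(\Tr\gamma_1,\ldots,\Tr\gamma_n)=\sum_{g\geq0}N^{2-2g-n}\kappa_g(\gamma_1,\ldots,\gamma_n),
\end{equation}
where $\kappa_g$ is the sum of $(-1)^{|\theta|}$ over the finitely many connected gluings of genus $g$.

For $H\leq\Gamma$, let $X_H$ be the based covering of $X$ with fundamental group $H$. Each vertex of $X_H$ is the origin of one lift of $w_i$, which is the boundary $\partial f$ of a cell $f$ of \emph{type} $i(f)=i$. Fix $D\geq1$, take indeterminates $y_{f,k}$ for $0<|k|\leq D$, and put
\[
\cF_g^H=\sum_{n\geq1}\frac1{n!}\sum_{(f_1,k_1),\ldots,(f_n,k_n)}\kappa_g\big((\partial f_1)^{k_1},\ldots,(\partial f_n)^{k_n}\big)\,y_{f_1,k_1}\cdots y_{f_n,k_n}.
\]
Thus, coefficient by coefficient,
\begin{equation}\label{formal}
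\log\int\exp\Big(N\sum_{f,k}y_{f,k}\Tr\big((\partial f)^k\big)\Big)=\sum_gN^{2-2g}\cF_g^H.
\end{equation}
For $H=\Gamma$ we write $\cF_g$ and $y_{i,k}$. Let $[\,\cdot\,]_X$ denote the substitution $y_{f,k}\mapsto y_{i(f),k}$.

\begin{prop}\label{cover}
Fix $i$, $k$ and $g$. There are series $A_g(H)$, indexed by the subgroups of $\Gamma$, with only finitely many contributing to each degree, such that for every $H\leq\Gamma$
\begin{equation}\label{lift}
\Big[y_{f,k}\frac{\partial\cF_g^H}{\partial y_{f,k}}\Big]_X=\sum_{H'\leq H}A_g(H').
\end{equation}
Here $f$ is the cell of type $i$ at the base point of $X_H$. Moreover $A_g(H)=0$ unless $H$ is a quotient of the fundamental group of the closed oriented surface of genus $g$.
\end{prop}

\begin{proof}
Let $\gamma_r=w_{i_r}^{k_r}$, with $(i_1,k_1)=(i,k)$, and let $\theta$ be a connected gluing. Map $R_e$ to $e$ by the horizontal coordinate, the caps to the vertex, and the polygons to the cells. This gives a map $\Sigma_\theta\to X$. Let $H_\theta$ be the image of $\pi_1\Sigma_\theta$, based at the origin of $\gamma_1$. Define $A_g(H)$ as the sum of $(-1)^{|\theta|}\prod_ry_{i_r,k_r}/(n-1)!$ over all such data with genus $g$ and $H_\theta=H$.

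We have $H_\theta\leq H$ exactly when the map has a based lift to $X_H$, and the lift is then unique. It selects lifts of $\gamma_2,\ldots,\gamma_n$ and sends each component of $R_e$ to a single edge. So $\theta$ restricts to a connected gluing of the lifted paths.

Conversely, by $(*)$, a connected gluing of lifted paths comes from exactly one $\theta$, with the same sign and genus. Each component of $R_e$ then has all its horizontal sides on one edge of $X_H$, so the map lifts. This bijection proves \eqref{lift}.
\end{proof}

\section{The relators on a covering with group $1$, $\Z$ or $\Z^2$}

In this section we find the joint law of the holonomies of the cells of $X_H$ for the groups $H$ that occur in genus zero and one.

The complex $X$ is \emph{diagrammatically reducible} if every spherical diagram over it contains a cancelling pair of cells. By Corson and Trace \cite{CT}, this holds if and only if every finite subcomplex of $\widetilde X$ collapses to a graph. We use only the latter property. Small cancellation presentations without proper powers or repeated relators are examples \cite{Ge}, so $p$ may be much larger than $M$. For genus one we need more structure.

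\begin{defn}
Let $Z$ be a locally finite $2$-complex in which each cell $f$ has two marked edges $e^+(f)$ and $e^-(f)$, possibly equal, each crossed exactly once by $\partial f$. For $f\neq f'$, draw an arrow $f\to f'$ if $e^+(f)\subset\partial f'$ or $e^-(f')\subset\partial f$. We call $Z$ \emph{ordered} if the arrows form no directed cycle. We call the presentation ordered if $\widetilde X$ is ordered by a $\Gamma$-invariant marking.
\end{defn}

This is a form of the bi-slim condition of Helfer and Wise. By \cite[Proposition 2.4 and its proof]{HW}, every staggered presentation without proper powers is ordered. In particular this holds for a single relator that is not a proper power.

A finite ordered complex collapses to a graph: remove a cell $f$ with no outgoing arrow through $e^+(f)$, and repeat. So an ordered presentation is diagrammatically reducible, $X$ is aspherical, and $\Gamma$ is torsion-free.

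If $H\cong\Z$ acts freely on an ordered complex, a \emph{rim} is an $H$-invariant line in the $1$-skeleton that contains none of the edges $e^+(f)$, or none of the edges $e^-(f)$. All rims are oriented by one fixed generator of $H$.

\begin{prop}\label{structure}
Let $Z$ be a simply connected ordered complex. Let $H\cong\Z^d$, $d\leq2$, act freely on $Z$, preserving the marking, with $n<\infty$ orbits of cells. Put $K=\pi_1(Z^{(1)}/H)$. Up to conjugation and inversion, the boundaries of the cells of $Z/H$ are represented by elements $b_1,\ldots,b_n\in K$ with the following properties.
\begin{itemize}
\item[(a)] If $d=0$, then $K$ is free on $b_1,\ldots,b_n$.
\item[(b)] If $d=1$, then $K$ is free on $t,b_1,\ldots,b_n$ for some $t$. Given rims $L,L'$, possibly equal, one can arrange that $t$ represents $L/H$ and that $b_1\cdots b_mt$ represents $L'/H$, for some $m\geq0$.
\item[(c)] If $d=2$, then $K=\langle s,t,b_1,\ldots,b_n\mid sts^{-1}t^{-1}=b_1\cdots b_m\rangle$ for some $m\geq1$.
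\end{itemize}
\end{prop}

Part (a) is a finite form of the Cohen--Lyndon theorem \cite{CL}. For one-relator complexes, related conclusions were obtained in \cite{HW,LW} for immersed complexes of positive Euler characteristic, or under a condition on the primitivity rank. We need Euler characteristic zero and an arbitrary relator. The cutting procedure below is modelled on Magnus's method.

\begin{proof}
\emph{Step 1: cutting.} A \emph{level function} is an integer-valued function $\lambda$ on cells which is nondecreasing along arrows and satisfies $\lambda(hf)=\lambda(f)+\varphi(h)$ for a homomorphism $\varphi:H\to\Z$.

Given $\lambda$, let $Z_j$ consist of all vertices, the cells of level $j$, and all edges except the $e^+(f)$ with $\lambda(f)>j$ and the $e^-(f)$ with $\lambda(f)<j$. By monotonicity $Z_j$ is a subcomplex. Let $G_j$ be the graph $Z_j\cap Z_{j+1}$. An edge is $e^+(f)$ for at most one $f$ and $e^-(f')$ for at most one $f'$, and if it is both then $\lambda(f)\leq\lambda(f')$. So each edge lies in $Z_j$ for a nonempty interval of values of $j$. It follows that the projection
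\[
\bigcup_j\big(Z_j\times\{j\}\big)\cup\big(G_j\times[j,j+1]\big)\longrightarrow Z
\]
is an $H$-equivariant map and a homotopy equivalence. The same holds with $Z_j^{(1)}$ and $Z^{(1)}$ in place of $Z_j$ and $Z$.

The components of the $Z_j$, which we call \emph{pieces}, are simply connected. Indeed, a loop in $Z_j$ is null-homotopic in the union of $Z_j$, $Z^{(1)}$ and finitely many further cells. Collapse those of level greater than $j$ through their edges $e^+$, always taking one with no arrow to a remaining cell. Collapse those of level less than $j$ through their edges $e^-$, in the dual order. What is left is $Z_j$ with some edges added, so the loop is null-homotopic in $Z_j$. In the same way, the components of $G_j$ are trees.

The pieces and the components of the $G_j$ are therefore the vertices and edges of a tree $\cT$, on which $H$ acts without inversions. The group $K$ is the fundamental group of a graph of groups over $\cT/H$. The vertex group of a piece $Z_v$ is $\pi_1(Z_v^{(1)}/H_v)$, where $H_v$ is its stabilizer. An edge stabilizer $H_e$ acts freely on a tree, so it is trivial or infinite cyclic. In the second case the edge group is carried by the axis of $H_e$. This axis is a rim of each adjacent piece with $H_v=H_e$.

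\emph{Step 2: reassembling.} Suppose that the proposition holds for all pieces. We deduce it for $Z$, except for the assertion about rims when $\varphi\neq0$.

Let $\cT_0$ be a nonempty $H$-invariant subtree. If $v\notin\cT_0$ and $e$ is the edge from $v$ towards $\cT_0$, then $H_v=H_e$. By (a), or by (b) with $L=L'$, the vertex group is the free product of the edge group and a free group on the cells of the piece. Hence $K$ is the free product of the group over $\cT_0/H$ and a free group on the remaining cells. It is enough to treat $\cT_0$.

Groups as in (b) can be concatenated. Amalgamating $\langle t,b_1,\ldots\rangle$ and $\langle t',b'_1,\ldots\rangle$ along $t'=b_1\cdots b_mt$ gives the free group on $t$ and all the $b_r,b'_r$. The last rim becomes $b'_1\cdots b'_{m'}b_1\cdots b_mt$.

Suppose that $d=1$, $\varphi=0$, and rims $L,L'$ are given. Each lies in a piece of the lowest or the highest level, and this piece is $H$-invariant. Take for $\cT_0$ the segment joining the two pieces. It is fixed pointwise by $H$, and concatenation gives (b).

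In general, $H$ either fixes a vertex of $\cT$ or acts by translations on a line, with kernel $H_0\cong\Z^{d-1}$. In the first case take this vertex as $\cT_0$. In the second take the line, whose quotient is a circuit. If $d=1$, the edge groups are trivial, and (a) gives (b). If $d=2$, concatenate around the circuit. The last rim is identified with the first, with the same orientation because $H$ centralizes $H_0$. The stable letter satisfies $sts^{-1}=b_1\cdots b_mt$, and $m\geq1$ because $K$ is free. This is (c).

\emph{Step 3: induction.} We use lexicographic induction on $(d,n)$. If $n=0$, then $Z$ is a tree and the statement is clear. Otherwise let $\cD$ be the finite directed graph of cells and arrows modulo $H$.

If $\cD$ is not strongly connected, there is a level function with $\varphi=0$ and image $\{0,1\}$. Each piece has fewer than $n$ orbits of cells, and Step 2 applies. If $\cD$ is strongly connected and $d=0$, then $n=1$ and $Z$ collapses to a tree, which gives (a).

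Let $\cD$ be strongly connected and $d\geq1$. Choose representatives of the orbits of cells, and label an arrow $f\to hf'$ by $h$, where $f,f'$ are representatives. No nonempty closed walk in $\cD$ has total label $0$, since it would lift to a closed walk of arrows in $Z$.

The labels of the simple directed cycles generate a proper convex cone in $H\otimes\R$. For otherwise, take a closed walk through all vertices, with label $h$, and write $-h$ as a nonnegative rational combination of these labels. Clearing denominators and splicing gives a closed walk with label $0$. Hence some nonzero $\varphi:H\to\Z$ is nonnegative on all directed cycles. For a representative $f$, let $\lambda(f)$ be the least value of $\varphi$ on a walk from $f$ to a fixed vertex of $\cD$. This extends to a level function.

If $d=2$, the stabilizers of the pieces lie in $\ker\varphi\cong\Z$, so Step 2 applies again.

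\emph{Step 4: the case $d=1$, $\varphi\neq0$.} Let $h$ generate $H$, with $\varphi(h)>0$. The levels are finite. Ordering each of them compatibly with the arrows, and equivariantly, we list the cells as $f_j$, $j\in\Z$, so that arrows increase $j$ and $hf_j=f_{j+n}$. Use the level function $\lambda(f_j)=j$. Then
\[
Z_j^{(1)}=G_{j-1}\cup e^+(f_j)=G_j\cup e^-(f_j).
\]

Each $G_j$ is connected. Indeed, for $r>j$ the ends of the missing edge $e^+(f_r)$ are joined by the rest of $\partial f_r$, whose only edges outside $G_j$ are among the $e^+(f_l)$ with $j<l<r$. By induction on $r$ they are joined in $G_j$. The missing edges $e^-(f_r)$, $r\leq j$, are treated symmetrically.

So $G_j$ is a spanning tree. For any vertex $o$, the group $\pi_1(Z_j^{(1)},o)$ is infinite cyclic, generated by a conjugate $b_j$ of $\partial f_j$. By Step 1, $K$ is free on $b_1,\ldots,b_n$ and the image $t$ of the path in $G_n$ from $o$ to $ho$.

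A rim contains marked edges of only one sign, so it has a ray in $G_n$. Choose $o\in L$ and $o'\in L'$ such that the segments $[o,ho]\subset L$ and $[o',ho']\subset L'$ lie in $G_n$. Then $t$ represents $L/H$. Let $\pi_j$ be the path in $G_j$ from $o$ to $o'$. The loop $\pi_{j-1}\pi_j^{-1}$ crosses $e^+(f_j)$ at most once, so it equals $b_j^{\epsilon_j}$ with $\epsilon_j\in\{0,\pm1\}$. In the tree $G_n=hG_0$ we have $\pi_n\cdot[o',ho']\simeq[o,ho]\cdot h\pi_0$. Hence $L'/H$ is represented by
\[
\pi_0\pi_n^{-1}t=b_1^{\epsilon_1}\cdots b_n^{\epsilon_n}t.
\]
Renumbering and inverting the $b_j$ gives (b).
\end{proof}

\begin{cor}\label{law}
Let $S$ be a finite set of cells of $X_H$, and consider the conjugacy classes of their holonomies.
\begin{itemize}
\item[(i)] They are distributed as those of independent Haar unitaries if the subcomplex spanned by $S$ collapses to a graph. The same holds if the presentation is ordered and $H$ is cyclic.
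\item[(ii)] Let the presentation be ordered and $H\cong\Z^2$. A generator $\zeta=\sum_f\zeta_ff$ of $H_2(X_H)\cong\Z$ has all its coefficients in $\{0,\pm1\}$. If $S$ contains the support $\{f_1,\ldots,f_m\}$ of $\zeta$, then the classes of the other cells are Haar distributed, and independent of each other and of these $m$ cells. For polynomial class functions $\psi_r$,
\begin{equation}\label{frob}
\int\prod_{r=1}^m\psi_r\big((\partial f_r)^{\zeta_{f_r}}\big)=\sum_\chi\prod_{r=1}^m\frac{\langle\psi_r,\chi\rangle}{\chi(1)},
\end{equation}
where $\chi$ runs over the irreducible characters of $\cU(N)$.
\end{itemize}
\end{cor}

\begin{proof}
If a cell has a free edge, its holonomy is Haar distributed conditionally on all other edges. This proves the first assertion by induction.

For the others, include $S$ in a finite connected subcomplex of $X_H$ whose fundamental group maps onto $H$. Since $H$ is finitely presented, attaching finitely many van Kampen diagrams makes this map an isomorphism. Fold edges and cells until the map to $X_H$ is an immersion $Y\to X_H$. Folds are surjective on $\pi_1$, so still $\pi_1Y\cong H$. The original subcomplex embeds in $Y$, because it embeds in $X_H$. We may therefore compute the law in $Y$.

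Pull the marking back along $\widetilde Y\to\widetilde X$. This map is an immersion and marked edges are crossed once, so two cells joined by an arrow have distinct images, again joined by an arrow. Thus $\widetilde Y$ is ordered, and Proposition \ref{structure} applies.

The holonomies of any basis of $\pi_1Y^{(1)}$ are independent Haar unitaries. This is clear for the basis given by a spanning tree, and it is preserved by Nielsen moves. So (i) follows from (a) and (b).

In case (c), $H_2(Y)$ is generated by the sum of the oriented cells $b_1,\ldots,b_m$. Since $\zeta$ is an indivisible cycle in $Y$, it equals this sum up to sign. The elements $s,t,b_2,\ldots,b_n$ form a basis, and $b_1=[s,t]b_m^{-1}\cdots b_2^{-1}$. Expand $\psi_1$ in characters and integrate over $b_2,\ldots,b_m$ by Schur's lemma. Frobenius's formula $\int\chi([s,t])=1/\chi(1)$ then gives \eqref{frob}. Changing the sign of $\zeta$ only replaces $\chi$ by $\overline\chi$.
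\end{proof}

\section{A combinatorial formula for $\cF_0$ and $\cF_1$}

We now combine the two preceding sections. Let $\mathsf p(n)$ be the number of partitions of $n$. Let $\sigma(n)$ be the sum of its divisors, which is also the number of subgroups of index $n$ in $\Z^2$. Then
\[
\Pi(q):=\sum_{n\geq0}\mathsf p(n)q^n=\exp\sum_{n\geq1}\frac{\sigma(n)}nq^n.
\]
This identity plays the same role in Yang--Mills theory on a torus \cite{GT} as it does below.

\begin{defn}
Let the presentation be ordered. A \emph{torus} of $X$ is a pair $\tau=(X',\zeta)$, where $X'\to X$ is a connected covering with $\pi_1X'\cong\Z^2$ and $\zeta$ generates $H_2(X')$. The group $\Aut\tau$ of deck transformations preserving $\zeta$ acts freely on the support of $\zeta$, so it is finite. Put
\[
q_\tau=\prod_{f:\,\zeta_f\neq0}y_{i(f),\zeta_f},\qquad\Theta=\sum_\tau\frac{q_\tau}{|\Aut\tau|}.
\]
The sum is over isomorphism classes of tori, that is, over conjugacy classes of oriented subgroups $\Z^2\leq\Gamma$.
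\end{defn}

The proof below shows that $\Theta$ has finitely many terms of each degree. It involves only the variables $y_{i,\pm1}$.

\begin{thm}\label{F01}
If $X$ is diagrammatically reducible, then
\[
\cF_0=\sum_{i=1}^p\sum_{k=1}^Dk\,y_{i,k}\,y_{i,-k}.
\]
If the presentation is ordered, then in addition $\cF_1=\Theta$.
\end{thm}

\begin{proof}
By Diaconis and Shahshahani \cite{DS}, each joint moment of the traces $\Tr U^k$ of one Haar unitary is exactly Gaussian for large $N$. So $\psi(U)=\exp(N\sum_ky_k\Tr U^k)$ satisfies
\[
\int\psi=\exp\Big(N^2\sum_{k>0}ky_ky_{-k}\Big)
\]
in each degree, for large $N$. Whenever the cells of $X_H$ are independent and Haar distributed, \eqref{formal} therefore gives $\cF_0^H=\sum_f\sum_{k>0}ky_{f,k}y_{f,-k}$ and $\cF_1^H=0$.

In genus zero only the trivial subgroup contributes to \eqref{lift}. Its left side is thus the same for $H=\Gamma$ and for $H=1$. Corollary \ref{law}(i) gives the formula for $\cF_0$.

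Now let the presentation be ordered and $H\cong\Z^2$. In a given degree and for large $N$, only finitely many characters occur in $\psi$. They are the characters $\chi_{\mu,\nu}$ indexed by pairs of partitions of bounded size. By Koike's formula \cite{Ko},
\[
\chi_{\mu,\nu}(U)=\sum_\rho(-1)^{|\rho|}s_{\mu/\rho}(U)\,s_{\nu/\rho'}(U^{-1}).
\]
This is a polynomial in the $\Tr U^k$ which does not depend on $N$. Its only term with as many as $|\mu|+|\nu|$ factors is a positive multiple of $(\Tr U)^{|\mu|}(\Tr U^{-1})^{|\nu|}$. Under the Gaussian law, multiplication by $\psi/\int\psi$ shifts $\Tr U^{-k}$ by $N|k|y_k$. Hence, coefficientwise,
\[
\frac{\langle\psi,\chi_{\mu,\nu}\rangle}{\chi_{\mu,\nu}(1)\int\psi}=y_1^{|\mu|}y_{-1}^{|\nu|}+O(1/N).
\]
Inserting this into \eqref{frob} and \eqref{formal}, we obtain
\begin{equation}\label{F1H}
\cF_1^H=\log\Pi\Big(\prod_{\zeta_f\neq0}y_{f,\zeta_f}\Big)+\log\Pi\Big(\prod_{\zeta_f\neq0}y_{f,-\zeta_f}\Big).
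\end{equation}

Fix $i$ and $k$. Put $A(H)=q_{(X_H,\zeta)}$ if $H\cong\Z^2$ and some generator $\zeta$ has coefficient $k$ at the base cell of type $i$. Put $A(H)=0$ otherwise. If $H'$ has index $n$ in $H\cong\Z^2$, the preimage of $\zeta$ generates $H_2(X_{H'})$, so $A(H')=A(H)^n$. By \eqref{F1H}, the left side of \eqref{lift} for $g=1$ is
\[
\sum_{n\geq1}\sigma(n)A(H)^n=\sum_{H'\leq H}A(H').
\]
For cyclic $H$ it is zero, by Corollary \ref{law}(i).

Consequently $\sum_{H'\leq H}(A_1(H')-A(H'))=0$ whenever $H\cong\Z^d$ with $d\leq2$. In each degree this sum has finitely many nonzero terms. Considering a minimal $H'$ with a nonzero term shows that $A_1=A$ on all these subgroups. On other subgroups both vanish, since $\Gamma$ is torsion-free. Thus $y_{i,k}\,\partial\cF_1/\partial y_{i,k}=\sum_HA(H)$.

The subgroups in this sum that give a fixed torus $\tau$ correspond to the $\Aut\tau$-orbits of cells of type $i$ with coefficient $k$. Their number is the exponent of $y_{i,k}$ in $q_\tau$, divided by $|\Aut\tau|$. So $\cF_1$ and $\Theta$ have the same derivatives, and neither has a constant term.
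\end{proof}

\section{The asymptotics for $\int e^{N\Tr V}\d U$}

In this section we pass from formal series to integrals. The expansion is due to Collins, Guionnet and Maurel-Segala \cite{CGM} at leading order, and to Guionnet and Novak \cite{GN} in general; see also \cite{BdA}. We need uniformity in $V$ and the identification of the coefficients, so we include a short proof by their method of Schwinger--Dyson equations.

Let $V$ range over the linear span of a fixed finite set of nontrivial words, closed under inversion. Let $|V|$ be the largest modulus of a coefficient. For selfadjoint $V$, let $\E_V$ be the expectation for the probability measure proportional to $e^{N\Tr V}\d U$. Extend $\kappa_g$ multilinearly, and put
\[
\cF_g(V)=\sum_{n\geq1}\frac{\kappa_g(V,\ldots,V)}{n!},\qquad m_{g,V}(v)=\sum_{n\geq0}\frac{\kappa_g(v,V,\ldots,V)}{n!},
\]
with $n$ copies of $V$ in each term.

\begin{prop}\label{analytic}
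There is $c>0$ such that, for $g=0,1$ and all nontrivial words $v$, these power series converge absolutely for $|V|\leq2c$. Uniformly over selfadjoint $V$ with $|V|\leq c$,
\[
\log\int e^{N\Tr V}\d U=N^2\cF_0(V)+\cF_1(V)+O(1/N),
\]
and $\E_V|\tr v-m_{0,V}(v)|^2=O_v(N^{-2})$.
\end{prop}

\begin{proof}
Write $x(v)=\tr v(U)$, where $v$ runs over the nontrivial cyclically reduced words up to rotation. For an occurrence $\beta$ of a letter $a^{s_\beta}$, $s_\beta=\pm1$, mark the point just before it if $s_\beta=1$, and just after it otherwise. Let $v_\beta$ be the rotation of $v$ that starts at this point.

Fix one occurrence $\alpha$ in each $v$, say of $a^{\pm1}$. Any other occurrence $\beta$ of $a^{\pm1}$ cuts $v_\alpha$ into two nonempty reduced words $v'_\beta,v''_\beta$, and different $\beta$ give different cuts. Define
\[
B(\phi,\psi)(v)=\sum_{\beta\neq\alpha}s_\alpha s_\beta\,\phi(v'_\beta)\psi(v''_\beta),\qquad v*u=\sum_\beta s_\alpha s_\beta\,v_\alpha u_\beta,
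\]
the last sum being over the occurrences of $a^{\pm1}$ in $u$. Write $x(v*V)=(Qx)(v)+b(v)$, where $b(v)$ collects the terms with trivial product. Both $Q$ and $b$ are linear in $V$.

Let $P$ be a polynomial in the $x(u)$, and let $E$ be skew-hermitian. The derivative of $\Tr(Ev_\alpha)Pe^{N\Tr V}$ along $U_a\mapsto e^{rE}U_a$ has integral zero. Sum over an orthonormal basis of such $E$, using $\sum_E\Tr(EAEA')=-\Tr A\Tr A'$ and $\sum_E\Tr(EA)\Tr(EA')=-\Tr(AA')$. This gives
\begin{equation}\label{SD}
\E_V\big[(x+B(x,x)+Qx+b)(v)\,P\big]=-\frac1{N^2}\sum_u\E_V\Big[x(v*u)\frac{\partial P}{\partial x(u)}\Big].
\end{equation}

For $\xi\in\{100,200\}$, put $\omega_\xi(v)=\xi^{|v|}/|v|^2$, and let $\cE_\xi$ be the Banach space with norm $\sup_v|\phi(v)|/\omega_\xi(v)$. Since $\sum_{0<r<l}l^2r^{-2}(l-r)^{-2}<7$, we have $\|B\|\leq7$ on both spaces. Also $\|x\|\leq1/100$, and $\|Q\|,\|b\|=O(|V|)$. By the implicit function theorem, the equation
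\begin{equation}\label{planar}
m+B(m,m)+Qm+b=0
\end{equation}
has a solution $m\in\cE_{100}$ which is holomorphic in $V$ near $0$ and vanishes at $0$. Take $V$ so small that $\|m\|\leq1/100$ and $\|Q\|\leq1/4$ on both spaces. Then $\Lambda=I+B(\cdot,m)+B(m,\cdot)+Q$ has an inverse of norm at most $2$.

Put $\delta=x-m$. The first factor on the left of \eqref{SD} is
\[
\delta+B(\delta,x)+B(m,\delta)+Q\delta=\Lambda\delta+B(\delta,\delta).
\]
Let $J=\sup_v\|\delta(v)\|_4/\omega_{100}(v)$, which is finite. Take $P=\delta(v)\overline{\delta(v)}^2$, noting that $\overline{x(v)}=x(v^{-1})$. H\"older's inequality gives
\[
\|\delta(v)\|_4^4\leq\tfrac12J\,\omega_{100}(v)\|\delta(v)\|_4^3+3|v|N^{-2}\|\delta(v)\|_4^2.
\]
Hence $J^2\leq J^2/2+3N^{-2}$, that is, $J\leq\sqrt6/N$.

Next take $P=\delta(u)$, and put $C_N(v,u)=N^2\E_V[\delta(v)\delta(u)]$. We use the supremum norm with weight $\omega_{200}(v)\omega_{200}(u)$. The map $\phi\mapsto\phi(v*u)$, with trivial products omitted, is bounded from $\cE_{100}$ into this space. The bound on $J$ now gives $C_N=C+O(1/N)$, where
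\begin{equation}\label{cov}
(\Lambda C(\cdot,u))(v)=-m(v*u),\qquad m(1)=1.
\end{equation}
Finally, $P=1$ gives $N^2\E_V\delta=m'+O(1/N)$ in $\cE_{200}$, where
\begin{equation}\label{one}
(\Lambda m')(v)=-\sum_{\beta\neq\alpha}s_\alpha s_\beta\,C(v'_\beta,v''_\beta).
\end{equation}
Both $C$ and $m'$ are holomorphic in $V$, and all the estimates are uniform.

To identify $m$ and $m'$, expand in powers of $V$. By \eqref{genus}, coefficientwise,
\[
\E_Vx=m_{0,V}+N^{-2}m_{1,V}+O(N^{-4}).
\]
Likewise the covariances are $N^{-2}C_0+O(N^{-4})$ for a formal series $C_0$, and the third cumulants are $O(N^{-4})$. Comparing powers of $N$ in \eqref{SD} shows that $(m_{0,V},C_0,m_{1,V})$ solves \eqref{planar}, \eqref{cov} and \eqref{one}. These equations have only one formal solution, by induction on the degree in $V$ and then on $|v|$, since $Q$ raises the degree and $B$ involves only shorter words. So $m=m_{0,V}$ and $m'=m_{1,V}$. The proof ends by inserting the expansion of $\E_Vx$ into
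\[
\log\int e^{N\Tr V}\d U=N^2\int_0^1\E_{rV}\,x(V)\d r.\qedhere
\]
\end{proof}

Together with Theorem \ref{F01}, this gives the following form of the strong Szeg\H o theorem, with couplings of order $N$.

\begin{thm}\label{szego}
Let $X$ be diagrammatically reducible, and fix $D$. Uniformly for $y$ in a neighbourhood of $0$, with $y_{i,-k}=\overline{y_{i,k}}$,
\[
\log\int\exp\Big(2N\re\sum_{i=1}^p\sum_{k=1}^Dy_{i,k}\Tr W_i^k\Big)\d U=N^2\sum_{i=1}^p\sum_{k=1}^Dk|y_{i,k}|^2+\cF_1(y)+O(1/N).
\]
The function $\cF_1$ is real analytic and vanishes at $0$. If the presentation is ordered, then $\cF_1=\Theta$.
\end{thm}

\section{The asymptotics for $\int|\Tr W_1|^{2k_1}\cdots|\Tr W_p|^{2k_p}\d U$}

In this section we recover the moments from the exponential moments. The lemma below uses only real exponents, so no information about complex zeros of the integral is needed.

\begin{lem}\label{bessel}
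For each $N$, let $T$ be a bounded random vector in $\C^p$, and let $k_1,\ldots,k_p\geq0$ be integers. Put
\[
\Psi_N(z)=\log\E e^{2\re\langle T,z\rangle}-|z|^2,\qquad\T_N=\{z:|z_i|^2=k_i\text{ for all }i\}.
\]
Suppose that $\sup_{\T_N}|\Psi_N|$ is bounded, and that $\sup_{z\in\T_N}|\Psi_N(z+u)-\Psi_N(z)|\to0$ for each fixed $u\in\C^p$. Then, with $\d z$ the invariant probability measure on $\T_N$,
\[
\E\prod_i\frac{|T_i|^{2k_i}}{k_i!}=\int_{\T_N}e^{\Psi_N(z)}\d z+o(1).
\]
\end{lem}

\begin{proof}
Let $I_0$ be the modified Bessel function. Put
\[
h_k(r)=\frac{e^kr^{2k}}{k!\,I_0(2\sqrt k\,r)},\qquad h(T)=\prod_ih_{k_i}(|T_i|).
\]
The average of $e^{2\re\langle T,z\rangle}$ over $\T_N$ is $\prod_iI_0(2\sqrt{k_i}|T_i|)$. Therefore
\begin{equation}\label{tilt}
\E\prod_i\frac{|T_i|^{2k_i}}{k_i!}=\int_{\T_N}e^{\Psi_N(z)}\,\E_zh(T)\d z,
\end{equation}
where $\E_z$ has density proportional to $e^{2\re\langle T,z\rangle}$.

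The functions $h_k$ are bounded and Lipschitz, uniformly in $k$. Indeed $h_0=1$. For $k\geq1$ write $r=\rho\sqrt k$, and use Stirling's formula with the bounds $I_0(s)\geq C^{-1}e^s(1+s)^{-1/2}$ and $|1-I_0'(s)/I_0(s)|\leq C/s$. We get
\[
h_k(r)\leq C(\rho e^{1-\rho})^{2k}\sqrt{1+\rho},\qquad|h_k'(r)|\leq Ch_k(r)\,\frac{1+\sqrt k\,|1-\rho|}{\rho},
\]
and both quantities are uniformly bounded.

For any sequence $z\in\T_N$, the hypothesis gives $\E_ze^{2\re\langle T-z,u\rangle}\to e^{|u|^2}$. So $T-z$ converges in law to a standard complex Gaussian vector $G$. Hence $\E_zh(T)=\E h(z+G)+o(1)$, uniformly on $\T_N$. The quantity $\E h(z+G)$ is constant on $\T_N$ by rotation invariance. It equals $1$, by \eqref{tilt} applied to $G$.
\end{proof}

\begin{thm}\label{DRmoments}
Let $X$ be diagrammatically reducible, and fix $j_1,\ldots,j_p\geq1$. There is $c>0$ such that, uniformly for $0\leq k_i\leq cN^2$,
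\begin{equation}\label{main}
\int\prod_{i=1}^p\frac{|\Tr W_i^{j_i}|^{2k_i}}{k_i!\,j_i^{k_i}}\d U=\int e^{\cF_1(y)}\d y+o(1).
\end{equation}
The right side is an average over $|y_{i,j_i}|^2=k_i/(j_iN^2)$, with $y_{i,-j_i}=\overline{y_{i,j_i}}$ and all other variables zero. In particular, the left side tends to $1$ whenever $\max_ik_i=o(N^2)$.
\end{thm}

\begin{proof}
Take $T_i=\Tr W_i^{j_i}/\sqrt{j_i}$. By Theorem \ref{szego}, $\Psi_N(z)=\cF_1(y)+O(1/N)$, where $y_{i,j_i}=\overline{z_i}/(N\sqrt{j_i})$. Lemma \ref{bessel} therefore applies to every sequence of exponents in the stated range.
\end{proof}

\begin{thm}\label{oneword}
Let $w$ be a nontrivial word which is not a proper power, and let $\Gamma=\langle a_1,\ldots,a_M\mid w\rangle$. Write $\Theta=\Theta(y_1,y_{-1})$ for its series of tori, and put
\[
\Phi_w(t)=\frac1{2\pi}\int_0^{2\pi}\exp\Theta\big(\sqrt t\,e^{i\vartheta},\sqrt t\,e^{-i\vartheta}\big)\d\vartheta.
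\]
There is $c>0$ such that, uniformly for $0\leq k\leq cN^2$,
\[
\int|\Tr W|^{2k}\d U=k!\,\big(\Phi_w(k/N^2)+o(1)\big).
\]
The function $\Phi_w$ is a power series with nonnegative coefficients and constant term $1$. It is identically $1$ if $\Gamma$ contains no $\Z^2$. Otherwise $\Phi_w(t)>1$ for all $0<t\leq c$.

For each $j\geq2$ there is $c_j>0$ such that $\int|\Tr W^j|^{2k}\d U=k!\,j^k(1+o(1))$ uniformly for $k\leq c_jN^2$, whether or not $\Gamma$ contains $\Z^2$.
\end{thm}

\begin{proof}
We take $w$ cyclically reduced. The presentation is ordered, so \eqref{main} holds with $\cF_1=\Theta$. For $j\geq2$ the series $\Theta$ vanishes on the set of integration, since it involves only $y_{\pm1}$.

For $j=1$, the coefficient of $t^n$ in $\Phi_w$ is that of $y_1^ny_{-1}^n$ in $e^\Theta$, which is nonnegative. If $\Gamma$ contains no $\Z^2$, then $\Theta=0$. Otherwise, a torus and its opposite contribute monomials $y_1^ay_{-1}^b$ and $y_1^by_{-1}^a$ with $a+b\geq1$. The coefficient of $t^{a+b}$ is then positive.
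\end{proof}

We now drop the hypothesis on $X$. Let the $w_i$ be distinct up to conjugation and inversion, with $j_i$ as in \eqref{gauss}. Put $V_z=\sum_ij_i^{-1/2}(\overline{z_i}w_i+z_iw_i^{-1})$. By the limiting means and covariances in \cite{Ra,MSS}, $\cF_0(V_z)=|z|^2+O(|z|^3)$. Let $n\in\{3,4,\ldots,\infty\}$ be the order of vanishing of $\cF_0(V_z)-|z|^2$ at $0$. If $n$ is finite, let $R(z)$ be its homogeneous part of degree $n$.

\begin{thm}\label{general}
Formula \eqref{gauss} holds whenever $\max_ik_i=o(N^{2-4/n})$, where $4/\infty=0$. If $n<\infty$ and $k_i/N^{2-4/n}\to s_i<\infty$, then
\[
\int\prod_{i=1}^p\frac{|\Tr W_i|^{2k_i}}{k_i!\,j_i^{k_i}}\d U\longrightarrow\int_{|z_i|^2=s_i}e^{R(z)}\d z,
\]
and this limit differs from $1$ for some $(s_i)$. If every finite subcomplex of $\widetilde X$ with fewer than $m$ cells collapses to a graph, then $n\geq m$.
\end{thm}

\begin{proof}
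If $n=\infty$, argue as in Theorem \ref{DRmoments}. Otherwise, for $T_i=\Tr W_i/\sqrt{j_i}$, Proposition \ref{analytic} gives $\Psi_N(z)=R(N^{2/n-1}z)+o(1)$, uniformly for $|z|=O(N^{1-2/n})$. Lemma \ref{bessel} gives the limit, including the case $s=0$.

Choose $s$ such that the real polynomial $R$ does not vanish identically on $\{|z_i|^2=s_i\}$. Replacing $s$ by $r^{2/n}s$ turns the limit into $\int e^{rR}\d z$. This is strictly convex in $r$, and so not constant.

For the last assertion, a term of degree less than $m$ in $\cF_0^{\{1\}}$ involves fewer than $m$ cells. The proof of Theorem \ref{F01} applies to these terms.
\end{proof}

We return to the system \eqref{system}.

\begin{cor}\label{measure}
Let $X$ be diagrammatically reducible. There is $\varepsilon_0>0$ with the following property. For every word $w_0\neq1$ in $\Gamma$, every $\delta>0$ and every $0<\varepsilon<\varepsilon_0$, the solutions of \eqref{system} have Haar measure $\exp(-p\varepsilon^2N^2+o(N^2))$.
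\end{cor}

\begin{proof}
Let $k=\lfloor\varepsilon^2N^2\rfloor$. By Markov's inequality and \eqref{main}, the measure is at most $C(k!/(\varepsilon N)^{2k})^p$. Stirling's formula gives the upper bound.

For the lower bound take $V=r\sum_i(w_i+w_i^{-1})$, with $r$ slightly larger than $\varepsilon$. Differentiating $\cF_0$ gives $m_{0,V}(w_i)=r$. Also $m_{0,V}(w_0)=0$: as observed in \cite{PR}, a connected gluing of genus zero of $w_0$ with relators would make $w_0$ trivial in $\Gamma$.

By Proposition \ref{analytic}, under $\E_V$ we have $\tr W_i\to r$ and $\tr W_0\to0$ in probability. So there is a set of solutions of \eqref{system}, of probability tending to $1$, on which $\tr W_i=r+o(1)$. By Theorem \ref{szego}, the density of $\E_V$ on this set is $\exp(pr^2N^2+o(N^2))$. Its Haar measure is therefore $\exp(-pr^2N^2+o(N^2))$. Let $r$ decrease to $\varepsilon$.
\end{proof}

\section{Examples for the computation of $\Phi_w$ and of the exponent $2-4/n$}

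We apply the preceding formulas to a few presentations. In the first two examples $t$ is sufficiently small.

\begin{ex}
For $w=aba^{-1}b^{-1}$, the tori are the finite coverings of $X$. There are $\sigma(n)$ of degree $n$, each with $n$ automorphisms and two orientations. So $e^\Theta=\Pi(y_1)\Pi(y_{-1})$, and for $k/N^2\to t$,
\[
\frac1{k!}\iint_{\cU(N)^2}|\Tr(UVU^*V^*)|^{2k}\d U\d V\longrightarrow\sum_{n\geq0}\mathsf p(n)^2t^n=1+t+4t^2+9t^3+\cdots.
\]
Thus the range $o(N^2)$ in Theorem \ref{DRmoments} cannot be enlarged in general.
\end{ex}

\begin{ex}
For $w=a^2b^2$, the complex $X$ is a Klein bottle. The subgroups $\Z^2$ are the subgroups of finite index $n$ in its orientation subgroup, and they have $q_\tau=(y_1y_{-1})^n$. Each of the $2\sigma(n)$ oriented subgroups contributes with weight $1/(2n)$. Hence $\Phi_w(t)=\sum_n\mathsf p(n)t^n$.

For $w=bab^{-1}a^{-2}$, the group $\Z[1/2]\rtimes\Z$ contains no $\Z^2$, so $\Phi_w=1$. The same holds for every $w$, not a proper power, whose group is hyperbolic.
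\end{ex}

\begin{ex}\label{sphere}
Let $n\geq3$, $w_i=a_i$ for $i<n$, and $w_n=(a_1\cdots a_{n-1})^{-1}$. Any $n-1$ of the $W_i$ are independent Haar unitaries. Multiplying the generators by scalars shows that $\int\prod_i\Tr W_i^{\pm1}$ vanishes unless all the signs agree. In that case it equals $N^{2-n}$, by repeated use of $\int\Tr U\,\Tr(U^*A)\d U=\Tr A/N$. So $R=2\re(z_1\cdots z_n)$, and the limit in Theorem \ref{general} is $I_0(2\sqrt{s_1\cdots s_n})$. Every exponent $2-4/n$ therefore occurs.
\end{ex}

\begin{ex}
Take the three commutators presenting $\Z^3$. A nonempty set of at most six squares of the cubic lattice has a free edge unless it is the boundary of a cube. The six faces of a cube have the law of Example \ref{sphere}, and each square lies on two cubes. Proposition \ref{cover} gives $n=6$ and $R=2|z_1z_2z_3|^2$. So \eqref{gauss} holds for $k_i=o(N^{4/3})$, and for $k_i\sim s_iN^{4/3}$ its right side must be multiplied by $e^{2s_1s_2s_3}$.
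\end{ex}

\begin{rem}
Diagrammatic reducibility is sufficient for $n=\infty$, but it is not necessary: by \cite{DS}, the words $a,a^2$ also have $n=\infty$. We do not know a topological characterization of the presentations with $n=\infty$.
\end{rem}

\end{document}
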